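# Nearest in the Mean: Incompleteness of Tree Search for Underactuated Stochastic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based planners for stochastic systems grow trees whose nodes are probability distributions. An inexpensive way to guide them is to expand the node whose mean is nearest to a random state. We ask whether one such tree is probabilistically complete when distributions are known exactly, states are sampled uniformly, and each expansion applies the best of $K$ random controls for one step. For a controllable linear system, we prove that it is complete on all robustly feasible instances *if and only if the system is fully actuated*. For every underactuated one, we construct an instance with two-point noise and small risk thresholds whose target is robustly reachable in one step, yet is found with arbitrarily small probability in an infinite run. For single-input systems of dimension at least five, one such environment defeats an open set of initial states. The failure also occurs without obstacles, for a planar vehicle with Gaussian horizontal noise that starts on the ground. In each case, the root's descendants shrink its Voronoi cell at a summable rate. For linear systems, measuring distance only along directly actuated directions restores completeness.

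## 1 Introduction

Sampling-based algorithms such as RRT [2] are a standard tool for motion planning under uncertainty [12, 14, 15]. In this setting, a node stores the state distribution induced by a control sequence, and it is kept if it satisfies a chance constraint. The basic guarantee sought for these planners is probabilistic completeness: if a plan exists with some margin, an unlimited search finds one almost surely.

To select the node to expand, RRT needs a distance. One option is a metric on distributions [9, 10, 11]. A cheaper one compares only means. The recent L2P-DR-Forest of Figueiredo et al. [1] takes the second option. It grows a sequence of trees and re-learns a Wasserstein ambiguity set at each new root. Its completeness proof relies on these restarts and uses only the first expansion of each tree. Its experiments show that a single tree fails, which is attributed to the growth of the propagated uncertainty bounds. This leaves open whether a single tree would suffice if those bounds were exact.

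In this paper, we show that it would not. Two nodes can have almost the same mean while only one of them is concentrated enough to reach the target. Useless nodes then take Voronoi volume from useful ones. If $t$ nodes are spread evenly, a given node keeps a cell of volume about $1/t$, which is just enough to be selected infinitely often. Underactuation allows new nodes to concentrate along a lower-dimensional set through the root. The root's cell then has volume $O(t^{-1-c})$ for some $c>0$, and the search stops returning to it.

Our contributions, all for exactly known distributions, are:

- An obstacle-free planar example with Gaussian noise in which the expected number of root expansions in an infinite run is finite (Theorem 2).
- A proof that every controllable, underactuated linear system has a robustly feasible instance, with two-point noise and small risk thresholds, that is solved with arbitrarily small probability. With one input and at least five states, this holds for an open set of initial states (Theorem 3).
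- A converse, which makes full actuation the exact condition for controllable linear systems (Theorem 4 and Corollary 5).
- Two consequences for [1]. On its double-integrator dynamics, selection by mean position is complete, while selection by mean position and velocity is not. On our planar example, its restart rule needs infinitely many stages in expectation, whatever the budget per tree (Section 5).

**Related Works.** Kleinbort et al. [3] prove completeness of kinodynamic RRT with random controls and durations. They cover a solution by balls and show that any node in one ball can advance to the next. This argument extends to planners whose distance sees everything that matters for feasibility, such as state and cost [7, 8] or a full Gaussian belief [10, 11]. Gracia et al. [12] use a chain of balls of nominal states for a planner with a learned ambiguity tube. Such chains treat nearby nodes as interchangeable, and in our instances they are not. We make no claim about the planner of [12].

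Kunz and Stilman [4] show that RRT with a fixed time step and best-input extension can be incomplete, because a required input is never chosen. Here every open set of inputs has positive probability at each root expansion, and the failure lies in node selection. Karaman and Frazzoli [5] prove that geometric RRT is suboptimal by showing that late branches of the root are short. We share their focus on the root, but a random control can produce a long edge at any time, so we must bound the number of expansions itself.

Uniform node selection is complete because the harmonic series diverges [6, 13], and the restart analysis of [1] rests on the same fact. Our converse adapts this principle to Voronoi selection. Littlefield et al. [9] demonstrate the practical importance of the distance in belief space, and Shkolnik and Tedrake [16] propose Voronoi bias in a projection. To our knowledge, the incompleteness results below are new.

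## 2 Preliminaries

**Notation.** Norms are Euclidean, $\mathbb B(y,\rho)$ is a closed ball, and $|S|$ is Lebesgue measure. Inequalities between vectors are componentwise. A convex body is a compact convex set with nonempty interior. The letters $c,C$ denote positive constants that may change from line to line. An event indexed by $t$ holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(t^{-a})$ for every $a>0$.

**Controllable linear systems.** Let $A\in\mathbb R^{d\times d}$, $B\in\mathbb R^{d\times q}$ and $r=\operatorname{rank}B$. The pair $(A,B)$ is *fully actuated* if $r=d$, and *underactuated* otherwise. We use the following classical normal form.

**Lemma 1 (Brunovský [17]).** *If $(A,B)$ is controllable, there are integers $\mu_1\ge\dots\ge\mu_r\ge1$ with sum $d$ and linear coordinates $\xi_{i,a}$ on $\mathbb R^d$, for $1\le i\le r$ and $1\le a\le\mu_i$, such that*

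$$\xi_{i,a}(Ax+Bu)=\xi_{i,a+1}(x)\qquad\text{for }a<\mu_i. \tag{1}$$

*The top coordinates $\theta=(\xi_{i,\mu_i})_{i\le r}$ satisfy $\operatorname{rank}(\theta B)=r$.*

Thus each step shifts the coordinates, and the control assigns the top ones. The range $R$ of $B$ is the subspace on which all non-top coordinates vanish.

## 3 Problem Formulation

As in [1], consider

$$x_{k+1}=f(x_k,u_k,\omega_k),\qquad x_0\sim\mathbb P_0,\quad \omega_k\sim\mathbb P_\omega,$$

where $f$ is Lipschitz. The noise is i.i.d. and independent of $x_0$, and both distributions have finite first moments. Controls lie in a convex body $\mathcal U\subset\mathbb R^q$. The planner samples from a convex body $\mathcal X\subset\mathbb R^d$ containing the initial mean $m_0$. An *instance* also specifies Borel obstacle and target sets $\mathcal O,\mathcal T\subset\mathbb R^d$ and thresholds $\varepsilon_{\mathcal O},\varepsilon_{\mathcal T}\in(0,1)$.

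A node of depth $k$ is a sequence $\mathbf u\in\mathcal U^k$. It carries the distribution $\mathbb P^{\mathbf u}$ of $x_k$ and its mean $m(\mathbf u)$. It is *valid* if $m(\mathbf u)\in\mathcal X$ and $\mathbb P^{\mathbf u}(\mathcal O)\le\varepsilon_{\mathcal O}$. A nonempty sequence is a *solution* if all its nonempty prefixes are valid and $\mathbb P^{\mathbf u}(\mathcal T)\ge1-\varepsilon_{\mathcal T}$.

**Assumption 1 (Robust feasibility).** There is $\tilde{\mathbf u}\in\mathcal U^H$ with $\mathbb P^{\tilde{\mathbf u}}(\operatorname{int}\mathcal T)>1-\varepsilon_{\mathcal T}$ such that every nonempty prefix $\mathbf u$ satisfies $\mathbb P^{\mathbf u}(\overline{\mathcal O})<\varepsilon_{\mathcal O}$ and $m(\mathbf u)\in\operatorname{int}\mathcal X$.

The strict inequalities express the $\Delta$-robust feasibility of [1] for small $\Delta$. Indeed, the worst-case probability of a set over a Wasserstein ball tends to the probability of its closure as the radius tends to zero. By Lipschitz continuity and the portmanteau theorem, there is $\eta>0$ such that every $\mathbf u\in\mathcal U^H$ with $\max_k\|u_k-\tilde u_k\|\le\eta$ is a solution.

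Algorithm 1 is the tree search of [1] with exact distributions and no iteration limit. We allow a surjective linear map $\Pi:\mathbb R^d\to\mathbb R^n$ in the distance. **Unless stated otherwise, $\Pi$ is the identity**, which gives the mean pseudometric of [1].

> **Algorithm 1: Mean-guided tree search.** Fix $K\ge1$. Start from the root, which is the empty sequence, and repeat:
>
> 1. Draw $x_{\rm rand}$ uniformly from $\Pi\mathcal X$.
> 2. Select a node $\mathbf u$ minimizing $\|\Pi m(\mathbf u)-x_{\rm rand}\|$, breaking ties uniformly.
> 3. Draw $K$ independent uniform controls. Among them, let $u^\star$ minimize $\|\Pi m(\mathbf u,u)-x_{\rm rand}\|$.
> 4. Add $(\mathbf u,u^\star)$ if it is valid, and return it if it is a solution.

Let $\tau$ be the iteration at which the algorithm returns. For the analysis, we let the tree keep growing after $\tau$.

**Problem 1.** For which dynamics does Assumption 1 imply $\Pr(\tau<\infty)=1$?

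## 4 Completeness of Mean-Guided Tree Search

Since $u^\star$ is one of $K$ uniform draws, every Borel set $G\subset\mathcal U$ satisfies

$$\Pr(u^\star\in G\mid\text{history},\ x_{\rm rand},\ \text{selected node})\le K|G|/|\mathcal U|. \tag{2}$$

Let $V_t$ be the volume of the root's closed Voronoi cell in $\mathcal X$ after $t$ iterations. If every solution begins with a control in $G$, then (2) gives

$$\Pr(\tau<\infty)\le\frac{K|G|}{|\mathcal U|\,|\mathcal X|}\sum_{t\ge0}\mathbb E V_t. \tag{3}$$

The negative results come from making a series of this kind converge. Proofs are in Appendix A.

### 4.1 A Vehicle That Starts on the Ground

Consider a vehicle with horizontal position $x^{(1)}$ and altitude $x^{(2)}$:

$$x^{(1)}_{k+1}=x^{(1)}_k+u^{(1)}_k+\omega_k,\qquad x^{(2)}_{k+1}=\max\{0,\ x^{(2)}_k+u^{(2)}_k\}. \tag{4}$$

Let $\mathcal U=[-1,1]^2$, $\mathcal X=[-4,4]\times[0,4]$ and $\mathcal O=\emptyset$.

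**Theorem 2 (Starvation of the root).** *Let System (4) start at $(a,0)$ with $|a|\le2$, and let the noise have mean zero. Then $\sum_t\mathbb EV_t\le C_K$, where $C_K$ depends only on $K$.*

*If the noise is $\mathcal N(0,\sigma^2)$ with $\sigma>0$, then for all $\varepsilon_{\mathcal T},\delta\in(0,1)$ there is a rectangular target for which Assumption 1 holds with $H=1$ and $\Pr(\tau<\infty)\le\delta$.*

A constant fraction of the nodes lands exactly on the ground near the start. The root's cell therefore has width about $t^{-1}$ and height about $t^{-1/2}$. The nodes surrounding the root cannot replace it, because they have accumulated more noise.

### 4.2 Underactuated Linear Systems

System (4) uses saturation to concentrate nodes. Our main result shows that linear dynamics suffice.

**Theorem 3 (Incompleteness).** *Let $(A,B)$ be controllable with $r<d$, and let $f(x,u,\omega)=Ax+Bu+\omega$. Let $\mathcal X$ and $\mathcal U$ contain the origin in their interiors, and fix $K\ge1$ and $\delta\in(0,1)$.*

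*(a) If $\varepsilon_{\mathcal O},\varepsilon_{\mathcal T}<2^{-(\mu_1+3)}$, there are a symmetric two-point noise distribution, sets $\mathcal O,\mathcal T$ and a deterministic initial state for which Assumption 1 holds with $H=1$ and*

$$\Pr(\tau<\infty)\le\delta.$$

*(b) If $r=1$, $d\ge5$ and $\varepsilon_{\mathcal O},\varepsilon_{\mathcal T}<2^{-(2d-1)}$, one such choice of noise, $\mathcal O$ and $\mathcal T$ works for every deterministic initial state in an open ball.*

The free space is a loop of small cells that leaves the start through a narrow gate and returns to it. The target lies in the gate, and only nodes of depth one fit there. The obstacles make one trajectory around the loop extremal among its neighbors. Nodes near it have large Voronoi cells, so the search approximates it unusually fast. Their descendants squeeze the root's cell in one direction, while a second family of nodes bounds it in all the others. In part (b), the obstacles make the extremal trajectory copy coordinates of the initial state, so it returns to the root wherever the root is placed.

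**Remark 1 (Gaussian noise).** Suppose that the exact checks are replaced by the conservative requirement that the Chebyshev ball of radius $(\operatorname{tr}\operatorname{Cov}(x_k)/\varepsilon)^{1/2}$ about the mean lie in the free set, respectively the target. Then both parts of Theorem 3 hold for every $\varepsilon\in(0,1)$ with noise $\mathcal N(0,\sigma^2I)$ and $\sigma$ small. The proof covers this variant.

### 4.3 The Converse

Concentration of this kind is impossible if one random control spreads the compared coordinates in every direction.

**Assumption 2 (Actuated distance).** There is $\Lambda\ge1$ such that, for every node $\mathbf u$, every $y\in\mathbb R^n$ and every $\rho>0$,

$$\big|\{u\in\mathcal U:\ \|\Pi m(\mathbf u,u)-y\|\le\rho\operatorname{diam}(\Pi\mathcal X)\}\big|\le\Lambda\rho^n|\mathcal U|.$$

This holds whenever $f(x,u,\omega)=g(x,\omega)+Bu$ and $\Pi B$ has rank $n$.

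**Theorem 4 (Completeness).** *Under Assumptions 1 and 2, let $p=\min_k\big(|\mathcal U\cap\mathbb B(\tilde u_k,\eta)|/|\mathcal U|\big)^K$. Then Algorithm 1 with the map $\Pi$ satisfies*

$$\Pr(\tau>t)\le6^H\,t^{-p/(2^{n+3}K\Lambda)}\qquad\text{for all }t\ge1.$$

Theorems 3 and 4 together answer Problem 1 for controllable linear systems.

**Corollary 5 (Dichotomy).** *Fix a controllable pair $(A,B)$, an integer $K\ge1$, and convex bodies $\mathcal X,\mathcal U$ with the origin in their interiors. Algorithm 1 with $\Pi=I$ returns almost surely on every instance of $x_{k+1}=Ax_k+Bu_k+\omega_k$ satisfying Assumption 1 if and only if $\operatorname{rank}B=d$.*

## 5 Consequences for L2P-DR-Forest

**A coarser distance can restore completeness.** The Double Integrator of [1] has $d=6$, $r=3$ and $\mu_1=2$. By Theorem 3(a), its dynamics and sampling boxes admit failing instances for all thresholds below $1/32$. Now let $\Pi$ keep only the three positions. In that model, $\Pi B$ is a nonzero multiple of the identity, so Theorem 4 applies. Deleting the velocities from the distance therefore makes the tree complete. For any linear system with $B\ne0$, orthogonal projection onto the range of $B$ has the same effect.

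**Larger trees do not replace restarts.** At each stage, the restart rule of [1] picks the latest tree with probability $1-\lambda_1$ and a uniformly random tree otherwise. In that tree, it picks a promising non-root node with probability $1-\lambda_2$ and a uniformly random node otherwise. It then grows a new tree from that node for $N_{\rm iter}$ iterations.

**Corollary 6 (Number of stages).** *Run this forest with exact distributions and $\lambda_1,\lambda_2\in(0,1)$ on the Gaussian instance of Theorem 2. For every $N_{\rm iter}\ge1$ and $s\ge1$,*

$$\Pr(\text{no solution in }s\text{ stages})\ge(1-\delta)(1-\lambda_2/2)\,s^{-\lambda_1\lambda_2}.$$

*In particular, the expected number of stages is infinite.*

For $\delta=10^{-2}$ and the values $\lambda_1=\lambda_2=10^{-2}$ used in [1], the bound exceeds $0.96$ at $s=10^{100}$. This is consistent with the completeness theorem of [1], which states no rate.

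## 6 Limitations

The negative results are worst-case statements, and their constants are not optimized. They do not imply failure on the benchmark environments of [1]. They assume exact distributions and one-step expansions, and they do not cover pruning or random durations.

The obstacles in Theorem 3 are aligned with the dynamics. Part (b) is stable under perturbations of the initial state, but we do not prove stability under perturbations of the obstacles. We also do not settle whether Theorem 3 holds for Gaussian noise with exact chance constraints.

## 7 Conclusion

Selecting nodes by their means can make a tree planner incomplete even when uncertainty is propagated without error. For controllable linear systems, a failing instance exists exactly when the system is underactuated. The random restarts of L2P-DR-Forest thus have a role beyond tightening ambiguity sets: they return the search to nodes that nearest-neighbor selection may abandon permanently.

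## Appendix A: Proofs

### A.1 Proof of Theorem 2

Translate the start to the origin. The means follow (4) with $\omega_k=0$. Let $S=[-\frac18,\frac18]\times[0,\frac18]$. Every node with mean in $S$ is valid.

*Step 1: nodes arrive near the root.* With constant probability, $\|x_{\rm rand}\|\le\frac1{16}$. The selected mean is then within $\frac1{16}$ of the sample and within $\frac18$ of the origin.

The first candidate control sends this mean into a given Borel set $E\subset S\cap\{x^{(2)}>0\}$ with probability $|E|/4$. It sends it into a given ground interval $I\times\{0\}\subset S$ with probability at least $\frac7{32}|I|$.

Independently, all other candidates have $|u^{(1)}|>\frac34$ with probability $4^{1-K}$. Their children are then more than $\frac12$ from the sample, while every point of $S$ is within $\frac14$ of it. Hence, whatever the history, an iteration adds a mean in $E$ with probability at least $c_K|E|$, and in $I\times\{0\}$ with probability at least $c_K|I|$.

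*Step 2: the root's cell.* Put $h=t^{-0.4}$. For large $t$, except with probability $3\exp(-c_Kt^{0.1})$, the tree has a mean in each of

$$[-t^{-0.9},0)\times\{0\},\qquad(0,t^{-0.9}]\times\{0\},\qquad[0,h]\times[h,2h].$$

A point $w$ of the root's cell satisfies $w^{(2)}\ge0$ and $\langle w,m\rangle\le\|m\|^2/2$ for every mean $m$. The first two means give $|w^{(1)}|\le t^{-0.9}/2$. The third gives $hw^{(2)}\le\frac52h^2+h|w^{(1)}|\le3h^2$. Thus $V_t\le3t^{-1.3}$ on this event, and $\sum_t\mathbb EV_t\le C_K$.

*Step 3: the target.* Define $\gamma_0$ by $\Pr(|\omega_0|<\gamma_0)=1-\varepsilon_{\mathcal T}$. For $\gamma_0<\gamma<\sqrt2\gamma_0$, take

$$\mathcal T=(\tfrac12-\gamma,\tfrac12+\gamma)\times(\tfrac14,\tfrac34).$$

The control $(\frac12,\frac12)$ verifies Assumption 1. At depth $k\ge2$, the horizontal variance is $k\sigma^2$, so no choice of mean passes the target check. At depth one, the admissible values of $u^{(1)}$ form an interval that shrinks to $\{\frac12\}$ as $\gamma\downarrow\gamma_0$. The claim follows from (3). ∎

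### A.2 Proof of Theorem 3

We prove both parts together. We first show that best-of-$K$ steering does not suppress interior controls.

**Lemma 7 (Steering density).** *For every compact $\mathcal U_0\subset\operatorname{int}\mathcal U$, the conditional density of $u^\star$, given the sample and the selected node, is at least some $c>0$ on $\mathcal U_0$.*

*Proof.* The cost $u\mapsto\|Am+Bu-x_{\rm rand}\|^2$ is a convex, nonconstant polynomial, so ties have probability zero. The controls that cost at least as much as $u$ include a half-space with $u$ on its boundary. For $u\in\mathcal U_0$, they therefore include half of a ball of fixed radius inside $\mathcal U$. If the first candidate is $u$, all the others fall in that half-ball with probability bounded below. ∎

#### Step 1: a periodic trajectory

Use the coordinates of Lemma 1. Put $\mu=\mu_1$, so that $\mu\ge2$ and $A\neq0$. Put $\ell=\xi_{1,1}$, and scale the first chain so that $\|\ell\|=1$. By (1), $\ell B=0$. Define a period $D$, a linear map $\Theta:\mathbb R^d\to\mathbb R^r$ and a set $P$ of constrained depths:

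| | $D$ | $\Theta$ | $P$ |
|---|---|---|---|
| Case (a) | $\mu+2$ | $\theta$ | $\{2,\dots,D-1\}$ |
| Case (b), where $\mu=d$ | $2d-2$ | $\theta-\ell$ | $\{2,\dots,D-1\}\setminus\{d-1,d\}$ |

In both cases, $\Theta$ maps $R$ bijectively onto $\mathbb R^r$. Let $\bar Aw$ be the unique point of $Aw+R$ in $\ker\Theta$. The map $\bar A$ is linear.

Choose a $D$-periodic sequence $\bar\theta_j\in\mathbb R^r$ whose first components are distinct over one period. Define $z_j$ by $\xi_{i,a}(z_j)=\bar\theta^{(i)}_{j-\mu_i+a}$. By (1), $z_{j+1}=Az_j+Ba_j$ for some controls $a_j$. After scaling down, $z_j\in\operatorname{int}\mathcal X$ and $a_j\in\operatorname{int}\mathcal U$.

The numbers $\ell(z_1),\dots,\ell(z_D)$ are distinct. Fix $\rho>0$ such that they differ pairwise by more than $(\|A\|+10)\rho$ and the balls $Q_j=\mathbb B(z_j,\rho)$ lie in $\mathcal X$. Note that $Q_D=Q_0$.

For $D-\mu\le j<D$, put $\psi_j=\xi_{1,D-j}$. By (1), along any branch with means $m_j$, the number $\psi_j(m_j-z_j)$ is constant over this range of $j$.

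#### Step 2: the instance

We choose small constants $\zeta\ll\rho$ and $\vartheta\ll\zeta$, as required in Step 3. The initial state is $m_0=z_0$ in case (a), and any point of $\mathbb B(z_0,\vartheta)$ in case (b). The latter ball is reduced in Step 6.

Let the noise be $\pm b$ with equal probabilities, where $Ab\ne0$. Let $E_k$ be the support of $x_k-\mathbb Ex_k$. For $k\le D+1$, each atom has mass at least $2^{-(D+1)}$, which exceeds both thresholds. At these depths, the checks on a mean $m$ therefore ask whether $m+E_k$ lies in the free set, respectively the target. For small $b$ and $\gamma_0=\|b\|$, we have:

- **(E1)** For $k\le D+1$, the set $E_k$ is compact, symmetric and contained in $\mathbb B(0,\rho/2)$. Every $|\xi_{i,a}|$ is at most $\zeta/8$ on it.
- **(E2)** For $\gamma>\gamma_0$, the set $M_\gamma=\{m:m+E_1\subset\mathbb B(z_1,\gamma)\}$ contains $\mathbb B(z_1,\gamma-\gamma_0)$. It shrinks to $\{z_1\}$ as $\gamma\downarrow\gamma_0$.
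- **(E3)** For $\gamma$ close to $\gamma_0$, no translate of $E_{D+1}$ fits in $\mathbb B(z_1,\gamma)$.

For (E2), averaging over the two atoms gives $\|m-z_1\|^2\le\gamma^2-\|b\|^2$ on $M_\gamma$. For (E3), the mean squared distance of $x_{D+1}$ from any point is at least $\|b\|^2+\|Ab\|^2$.

Only these properties and the zero mean of the noise are used below. They also hold for the Chebyshev balls of Remark 1, with $\gamma_0$ the radius at depth one, because $A\ne0$ makes all later radii strictly larger.

Take $\gamma_0<\gamma'<\gamma\le\rho$ such that (E3) holds and $M_\gamma\subset\mathbb B(z_1,\vartheta)$. The gate is $C_1=\mathbb B(z_1,\gamma)$ and the target is $\mathcal T=\mathbb B(z_1,\gamma')$. Let $o_j$ be the componentwise maximum of $\Theta$ on $E_j$. For $2\le j\le D$, define

$$C_j=\begin{cases}Q_j,&j\notin P,\\ \{x\in Q_j:\Theta(x-z_j)\le o_j\},&j\in P,\ j\le D-\mu,\\ \{x\in Q_j:\Theta(x-z_j)\le o_j\ \text{ or }\ \psi_j(x-z_j)\le-\zeta/2\},&j\in P,\ j>D-\mu.\end{cases}$$

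Let $\mathcal O$ be the complement of $C_1\cup\dots\cup C_D$.

Call a node of depth $j<D$ with mean $m$ *unflagged* if $j\le D-\mu$ or $\psi_j(m-z_j)>-\zeta/4$. Ancestors of unflagged nodes are unflagged. The instance has three properties.

- **(V1)** Every node of the tree has depth $j\le D$ and mean in $Q_j$. Only nodes of depth one can be solutions.
- **(V2)** An unflagged node of the tree at depth $j\in P$ satisfies $\Theta(m-z_j)\le0$.
- **(V3)** For $2\le j\le D$, a mean $m\in\mathbb B(z_j,\rho/2)$ is valid at depth $j$ if $j\notin P$, or if $\Theta(m-z_j)\le0$, or if $D-\mu<j<D$ and $\psi_j(m-z_j)\le-3\zeta/4$.

To prove (V1), consider a child of a mean in $Q_j$. Since $\ell B=0$, the functional $\ell$ is within $(\|A\|+1)\rho$ of $\ell(z_{j+1})$ on the child's translate of $E_{j+1}$. This translate can therefore meet only the next cell of the loop. If the child is valid, its mean lies in $Q_{j+1}$ by symmetry and convexity. At depth $D+1$, the next cell is the gate, which (E3) excludes.

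Properties (V2) and (V3) follow from (E1) and the definition of $o_j$.

#### Step 3: two channels back to the root

Fix $m_1\in(Am_0+B\mathcal U)\cap\mathbb B(z_1,\vartheta)$. The *frozen process* starts from the root and one child with mean $m_1$. It follows Algorithm 1, except that further children of the root are discarded. All constants in Steps 3–5 are uniform in $m_0,m_1$ and independent of $\gamma,\gamma'$.

A *channel* consists of a trajectory of means $y_1=m_1,\dots,y_D=m_0$ and a set $J\subset P$. It determines subspaces

$$F_1=\{0\},\qquad F_j=\begin{cases}\bar AF_{j-1},&j\in J,\\ AF_{j-1}+R,&j\notin J.\end{cases}$$

We construct two channels with the following properties.

- **(C1)** We have $y_j\in\mathbb B(z_j,\rho/4)$, and the controls of $y$ lie in a fixed compact subset of $\operatorname{int}\mathcal U$.
- **(C2)** If $j\in J$, then $\Theta(y_j-z_j)=0$. If $j\ge2$ and $j\notin J$, every mean in $\mathbb B(y_j,c)$ is valid at depth $j$.
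- **(C3)** For $j<D$, there is a fixed vector $g_j\perp F_j$ such that every depth-$j$ mean $m\in\mathbb B(y_j,c)$ of the frozen process satisfies $\langle g_j,m-y_j\rangle\le-c\operatorname{dist}(m-y_j,F_j)$.

Both trajectories differ from $z$ by $O(\zeta+\vartheta)$. Using a fixed right inverse of $\theta B$, their controls differ from the $a_j$ by the same order. This gives (C1) for small $\zeta$ and $\vartheta$.

*The slack channel.* Take $J=\emptyset$. Set every component of $\theta(y_j-z_j)$ to $-\zeta$ for $2\le j\le D-\mu$. Choose the remaining $\mu$ values, of size $O(\vartheta)$, so that $y_D=m_0$.

For $2\le j\le D-\mu$, every component of $\Theta(y_j-z_j)$ is $-\zeta+O(\vartheta)$. In case (b), this uses that $\ell(y_j-z_j)$ is a coordinate of $m_0-z_0$ for $j\le d-2$. For $D-\mu<j<D$, we have $\psi_j(y_j-z_j)=-\zeta$. Thus (V3) gives (C2).

All depth-$j$ means descend from $m_1$ and so lie in $y_j+F_j$. Hence (C3) holds with $g_j=0$. Since $D-1\ge\mu$, we have $F_D=\mathbb R^d$.

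*The tight channel, case (a).* Take $J=P$ and set $\theta(y_j-z_j)=0$ for $2\le j\le D$. Then $y_D=z_D=m_0$, and (C2) holds. We have $F_j=\{0\}$ for $j<D$ and $F_D=R$.

A depth-$j$ mean $m$ near $y_j$ is unflagged. Each coordinate of $m-y_j$ is either inherited from depth one, and hence zero, or was a top coordinate at a depth in $P$, and hence nonpositive by (V2). So (C3) holds with $\langle g_j,\cdot\rangle=\sum_{i,a}\xi_{i,a}$.

*The tight channel, case (b).* Take $J=P$. Along a branch, write the coordinates of $m_j-z_j$ as $(s_j,\dots,s_{j+d-1})$. The values $s_0,\dots,s_d$ are fixed by $m_0,m_1$ and are $O(\vartheta)$. Property (V2) reads

$$s_{j+d-1}\le s_j\qquad(j\in P). \tag{5}$$

Define $y$ through the sequence $s^*$ with $s^*_k=s_k$ for $k\le d$, equality in (5), and

$$s^*_D=s_0,\qquad s^*_{D+1}=s_1,\qquad s^*_{D+d-1}=s_{d-1}.$$

These three entries are assigned at the unconstrained depths $d-1$, $d$ and $D$. For $2\le a\le d-2$, two applications of equality in (5) give $s^*_{D+a}=s^*_{d-1+a}=s_a$. Hence $y_D=m_0$, and (C2) holds.

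In coordinates, $\bar A(w_1,\dots,w_d)=(w_2,\dots,w_d,w_2)$. For $j<D$, it follows that $F_j$ is spanned by the directions carrying those of $s_D,s_{D+1}$ that have already been assigned. Thus $\dim F_j\le2$ for $j<D$, and $\dim F_D=3$.

All entries of $s^*$ are $O(\vartheta)$, so a mean near $y_j$ is unflagged. Induction using (5) shows that its branch satisfies $s_k\le s^*_k$ for all assigned indices $k\notin\{D,D+1\}$. Here we use that the index on the right of (5) is less than $D$. So (C3) holds with $\langle g_j,\cdot\rangle$ the sum of the coordinates that vanish on $F_j$.

#### Step 4: the search approximates each channel

Set $\nu=1$ for the tight channel in case (a), and $\nu=2$ for the other channels. Let

$$\kappa=\max_j\big(\dim F_j+\nu r\,\mathbf 1_{\{j\in J\}}\big).$$

For the slack channel, $\kappa=d$. For the tight channel, $\kappa=r$ in case (a) and $\kappa=4$ in case (b). **In both cases, the tight channel has $\kappa<d$.**

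**Lemma 8 (Channel approximation).** *For each channel and $1\le j\le D$, there is $c_j>0$ such that the following holds for every $0<\alpha<1/\kappa$. W.o.p., after $t$ iterations of the frozen process, every $e\in F_j$ with $\|e\|\le c_j$ admits a depth-$j$ mean $m$ with*

$$\|m-y_j-e\|\le t^{-\alpha},\qquad\operatorname{dist}(m-y_j,F_j)\le t^{-\nu\alpha}.$$

*Proof.* The case $j=1$ is immediate. Assume the claim for some $j<D$, decreasing $c_j$ as needed. Fix $\alpha<\alpha_1<1/\kappa$ and put $h=\lfloor t/2\rfloor^{-\alpha_1}$. Condition on a history up to iteration $\lfloor t/2\rfloor$ for which the claim holds with exponent $\alpha_1$, and consider any later iteration.

*Selection.* By (C3), there is a small fixed ball $W$ in $F_j^\perp$, centered at a small positive multiple of $g_j$, such that

$$\langle w,m-y_j\rangle\le-c\operatorname{dist}(m-y_j,F_j)$$

for all $w\in W$ and all depth-$j$ means $m$ near $y_j$.

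Suppose that $x_{\rm rand}=y_j+e+w$ with $e\in F_j$, $\|e\|\le c_j$ and $w\in W$. The selected mean $m$ is no farther from the sample than the mean supplied for $e$ by the induction hypothesis. It is therefore near $y_j$, and it has depth $j$ by (V1). Comparing the two squared distances gives

$$\|m-y_j-e\|^2+2c\operatorname{dist}(m-y_j,F_j)\le h^2+2\|w\|h^\nu.$$

Consequently,

$$\|m-y_j-e\|\le Ch,\qquad\operatorname{dist}(m-y_j,F_j)\le Ch^\nu. \tag{6}$$

When $\nu=1$, the first bound follows from the second because $F_j=\{0\}$.

*Extension.* Fix $e'\in F_{j+1}$ with $\|e'\|\le c_{j+1}$, where $c_{j+1}$ is small. Write $u^\star$ as the channel's control plus $v$, with $v$ in a small fixed ball. By Lemma 7, $(e,w,v)$ has density bounded below on the region considered. Zero-dimensional factors are given unit mass. The child's mean $m'$ satisfies

$$m'-y_{j+1}=A(m-y_j)+Bv.$$

We use the following elementary fact. Under a fixed linear map of rank $k$, the points of a fixed ball about the origin that are sent within $h$ of a given sufficiently small point of the range have measure at least $ch^k$.

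If $j+1\notin J$, the pairs $(e,v)$ with $\|Ae+Bv-e'\|\le h$ have measure at least $ch^{\dim F_{j+1}}$. For these pairs, (6) gives

$$\|m'-y_{j+1}-e'\|\le Ch,\qquad\operatorname{dist}(m'-y_{j+1},F_{j+1})\le Ch^\nu. \tag{7}$$

The child is valid by (C2).

If $j+1\in J$, the vectors $e$ with $\|\bar Ae-e'\|\le h$ have measure at least $ch^{\dim F_{j+1}}$. Given the selected mean $m$, the vectors $v$ with $\Theta(m'-y_{j+1})\in[-h^\nu,0]^r$ have measure at least $ch^{\nu r}$, because $\Theta B$ is onto and $m-y_j$ is small. Such a child satisfies $m'-y_{j+1}=\bar A(m-y_j)+O(h^\nu)$, so (7) holds again. It is valid by (C2) and (V3).

In either case, each later iteration adds a mean satisfying (7) with conditional probability at least $ch^\kappa$. Apply this to an $h$-net of the admissible $e'$, which has $O(h^{-d})$ points. The probability that some net point is still missed at time $t$ is at most $Ch^{-d}\exp(-cth^\kappa)$. This decays faster than every power of $t$, since $\alpha_1\kappa<1$. Finally, $\alpha<\alpha_1$ absorbs the constants in (7) and the error of the net. ∎

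#### Step 5: the root's cell has summable volume

**Lemma 9 (Summability).** *In the frozen process, $\sum_t\mathbb EV_t\le C_0$, uniformly in $m_0,m_1,\gamma,\gamma'$.*

*Proof.* Let $\kappa<d$ belong to the tight channel, and choose $0<\alpha<1/d<\alpha'<1/\kappa$. Work on the events of Lemma 8 at depth $D$, with exponent $\alpha$ for the slack channel and $\alpha'$ for the tight one. Let $t$ be large.

By the slack channel, every point of a fixed ball about $m_0$ is within $t^{-\alpha}$ of a depth-$D$ mean. The part of the root's cell in that ball thus lies in $\mathbb B(m_0,t^{-\alpha})$. Since the cell is convex and contains $m_0$, all of it does.

Let $v$ be a unit vector in $R$, which is contained in the tight channel's $F_D$. Put $h=t^{-(\alpha+\alpha')/2}$. The tight channel supplies means $m_0\pm hv+e_\pm$ with $\|e_\pm\|\le t^{-\alpha'}\le h$. If $m_0+w$ is in the root's cell, then $\langle w,\pm hv+e_\pm\rangle\le2h^2$. Therefore

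$$|\langle w,v\rangle|\le2h+t^{-\alpha-\alpha'}/h=3h.$$

So, w.o.p.,

$$V_t\le Ct^{-(d-1)\alpha-(\alpha+\alpha')/2}.$$

As $\alpha\uparrow1/d$, the decay exponent tends to $1+(\alpha'-1/d)/2>1$. Fix $\alpha$ so that it exceeds one, and use $V_t\le|\mathcal X|$ on the exceptional event. ∎

#### Step 6: conclusion

Return to Algorithm 1. After its first valid child, it can be coupled with the frozen process until the root gets a second valid child. By (V1), it succeeds only if the first valid child is a solution or a second one appears.

Let $\pi(\gamma)$ be the supremum over $m_0$ of the fraction of controls $u$ with $Am_0+Bu\in M_\gamma$. By (E2) and $B\ne0$, we have $\pi(\gamma)\to0$ as $\gamma\downarrow\gamma_0$. By (2) and Lemma 9, a second valid child appears with probability at most $K\pi(\gamma)C_0/|\mathcal X|$. Fix $\gamma$ so that this is at most $\delta/2$.

Until the first valid child appears, the iterations are i.i.d. If $\|A(m_0-z_0)\|\le(\gamma-\gamma_0)/2$, then (E2) and Lemma 7 show that each produces a valid child with probability at least some $c(\gamma)>0$. Each produces a solution with probability at most $K\pi(\gamma')$. The first valid child is therefore a solution with probability at most $K\pi(\gamma')/c(\gamma)$. Fix $\gamma'\in(\gamma_0,\gamma)$ so that this is at most $\delta/2$.

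In case (b), restrict $m_0$ to an open ball about $z_0$, of radius at most $\vartheta$, on which $\|A(m_0-z_0)\|<(\gamma'-\gamma_0)/2$. In both cases, $Am_0+Ba_0+E_1$ lies in the interior of $\mathcal T\subset C_1$. Hence Assumption 1 holds with $H=1$, and $\Pr(\tau<\infty)\le\delta$. ∎

### A.3 Proof of Theorem 4

Rescale so that $\operatorname{diam}(\Pi\mathcal X)=1$. Put $a=2^{-n}p$, $L=K\Lambda$ and $\beta=a/(4L)\le1/8$.

Let $v_0$ be the root and $\tau_0=0$. Let $\tau_{k+1}$ be the first iteration after $\tau_k$ that expands $v_k$ with a control within $\eta$ of $\tilde u_k$, and let $v_{k+1}$ be the resulting child. These children are valid, and $\tau\le\tau_H$.

*Step 1: waiting for one extension.* Fix $k$ and condition on the history at $s=\tau_k<\infty$. For $t\ge s$, let $Y_t$ be the $n$-th power of the distance from $\Pi m(v_k)$ to the nearest other projected mean. Set $Y_t=1$ if there is none. This sequence is nonincreasing, and it is positive almost surely by Assumption 2.

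By convexity, a ball of radius $\rho\le1$ centered in $\Pi\mathcal X$ contains at least a fraction $\rho^n$ of that set. So the next iteration makes the required extension with probability at least $aY_t$. By Assumption 2 and (2), it yields $Y_{t+1}<y$ with probability at most $Ly$, for $y\le Y_t$. Writing $\mathbb E_t$ for expectation given the history at time $t$, we get

$$\mathbb E_tY_{t+1}^{-\beta}-Y_t^{-\beta}\le\int_0^{Y_t}\beta y^{-\beta-1}Ly\,dy\le\frac a2Y_t^{1-\beta}.$$

Let $Z_t=Y_t^{-\beta}\mathbf 1_{\{t<\tau_{k+1}\}}$. For $t<\tau_{k+1}$, the possibility of success removes at least $aY_t^{1-\beta}$ from the conditional expectation. Hence

$$\mathbb E_tZ_{t+1}\le Z_t-\frac a2Y_t^{1-\beta}\mathbf 1_{\{t<\tau_{k+1}\}}.$$

It follows that

$$\mathbb E_sZ_t\le Y_s^{-\beta},\qquad\mathbb E_s\sum_{s\le t<\tau_{k+1}}Y_t^{1-\beta}\le\frac2aY_s^{-\beta}.$$

Suppose that $\tau_{k+1}>s+N$ for an integer $N\ge1$. If $Y_{s+N}\le1/(aN)$, then $Z_{s+N}\ge(aN)^\beta$. Otherwise, the sum above is at least $(aN)^\beta/a$. Markov's inequality gives

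$$\Pr\nolimits_s(\tau_{k+1}-s>N)\le3(aNY_s)^{-\beta}.$$

With the constant $4$, this holds for all real $N>0$. Integrating the tail gives

$$\mathbb E_s(\tau_{k+1}-s)^{\beta/2}\le4(aY_s)^{-\beta/2}. \tag{8}$$

*Step 2: isolation of a new node.* Let $k\ge1$. Before iteration $s$, there are at most $s$ nodes. Given that $v_{k-1}$ is selected, the required control has probability at least $p$. The probability that the child's projected mean lands within $y^{1/n}$ of an existing one is at most $sLy$. Thus $\Pr(Y_s\le y\mid\tau_k=s)\le sLy/p$, and

$$\mathbb E[Y_s^{-\beta/2}\mid\tau_k=s]\le\frac{(sL/p)^{\beta/2}}{1-\beta/2}\le\frac{16}{15}(sL/p)^{\beta/2}. \tag{9}$$

*Step 3: induction.* We have $(L/(ap))^{\beta/2}\le(L/a)^\beta=(4\beta)^{-\beta}<1.1$. Subadditivity of $t\mapsto t^{\beta/2}$, together with (8) and (9), gives $\mathbb E\tau_{k+1}^{\beta/2}\le6\,\mathbb E\tau_k^{\beta/2}$ for $k\ge1$. For the root, $Y_0=1$, so (8) gives $\mathbb E\tau_1^{\beta/2}\le6$. Therefore $\mathbb E\tau^{\beta/2}\le6^H$, and Markov's inequality proves the claim. ∎

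### A.4 Proof of Corollary 6

By Theorem 2, the first stage fails with probability at least $1-\delta$. Its tree has at least two nodes, because every child of the root is valid.

All solutions have length one. No later stage can therefore succeed until the restart rule selects the root of the first tree. This has conditional probability at most $\lambda_2/2$ at stage two, and at most $\lambda_1\lambda_2/(2(j-1))$ at stage $j\ge3$. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$,

$$\prod_{j=3}^s\Big(1-\frac{\lambda_1\lambda_2}{2(j-1)}\Big)\ge\exp\Big(-\lambda_1\lambda_2\sum_{i=2}^{s-1}\frac1i\Big)\ge s^{-\lambda_1\lambda_2}.$$

This proves the bound. Its sum over $s$ diverges because $\lambda_1\lambda_2<1$. ∎
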